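# Stochastic Finite Learning of Finite Unions of Erasing and Non-Erasing Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that finite unions of pattern languages, erasing or non-erasing, are stochastically finitely learnable from positive data. Each variable is replaced by the output of its own unknown finite-state source. The learner knows only a bound on the number of states and a lower bound on the non-zero probabilities. It stops by itself, and with probability at least $1-\delta$ its hypothesis is exactly correct. Shortest examples need not occur.

For every fixed number of variables, $O(\log(2/\delta))$ examples suffice, however long the patterns are. The expected total learning time is then polynomial, and it is linear for ordinary erasing and non-erasing patterns.

These results rest on two structural theorems. First, equality of the distributions of two mixtures of patterns is decidable, although equality of their languages is not. Second, mixtures with different languages have distributions that differ by an amount independent of the pattern lengths.

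**Keywords:** Inductive Learning, Erasing Pattern Languages, Unions of Pattern Languages, Multiplicity Equivalence, Stochastic Finite Learning

## 1. Introduction

Imagine a collection of strings, each obtained from one of several unknown templates by filling its fields at random. You want a program that reads some of the strings, stops, and describes exactly what the templates can produce.

Two classical results stand in the way. If fields may be left empty, then already the languages of single templates are not learnable in Gold's [8] model from positive data. Reidenbach [16, 17] proved this for alphabets with two, three and four letters. Furthermore, inclusion of pattern languages is undecidable [7, 11], and hence so is equivalence of unions of two of them. How, then, could a learner ever be confident that no rival hypothesis differs from its own on some very long string?

Rossmanith and Zeugmann [20] introduced *stochastic finite learning* to formalize learners that stop and are exactly correct with high probability. They obtained such a learner for Angluin's [1] non-erasing pattern languages by estimating when the limit learner of Lange and Wiehagen [14] has converged (see also [23]). Their method requires a limit learner, and their theorem concerns one non-erasing pattern whose shortest examples have positive probability. They name the last assumption, and noise, as obstacles to applications. Erasing variables and unions also arise in applications [21].

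The closest further work treats special patterns. Reischuk and Zeugmann [18] dispense with shortest examples for one variable. Case *et al.* [5] learn a subclass of the erasing patterns without repeated variables. Kearns and Pitt [12] learn $k$-variable patterns approximately, using positive and negative examples. Wright [22] learns bounded unions of non-erasing pattern languages in the limit. General results on identification in the limit from random text [2, 19] provide no stopping rule.

We assume that substitutions are produced by unknown probabilistic finite automata, and we prove the following.

(1) Finite unions of erasing and non-erasing pattern languages are stochastically finitely learnable, with no bound on the number of variables or the pattern lengths (Theorem 4). Variables may be restricted to unknown regular sets, giving typed patterns in the sense of Koshiba [13].

(2) For a fixed number of variables, the sample size is independent of the pattern lengths. The learning time is polynomial, and linear in the classical cases. A fixed positive fraction of the examples may be corrupted (Theorem 5).

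(3) Multiplicity equivalence is decidable for linear combinations of patterns whose variables carry weighted automata (Theorem 1). This parallels the theorem of Harju and Karhumäki [9] on multitape automata. The difficulty here is that copies of a substitution are concatenated without separators, so that no division into tapes is given.

(4) Different languages force a gap between the distributions that does not depend on the pattern lengths (Theorem 2).

Our constants are not explicit, and we give no time bound when the number of variables is unrestricted. For one non-erasing pattern, [20] gives explicit constants and also covers distributions that are not finite-state.

## 2. Preliminaries

Let $\mathcal A$ be a finite alphabet and $\lambda$ the empty word. A *run* of a word is a maximal non-empty factor that repeats a single letter. A *pattern* $\pi$ is a possibly empty word of letters, called *constants*, and variables. The *multiplicity* of a variable is its number of occurrences. A *substitution* $\sigma$ assigns a word of $\mathcal A^*$ to each variable, and $\pi[\sigma]$ is the resulting word. We call $\sigma$ a *parse* of $\pi[\sigma]$.

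A *source* has finitely many states and an initial distribution. In each state it either stops, or emits a letter and moves to a state, with fixed probabilities. We require that stopping is reachable from every state and that some non-empty output is possible. The set of possible outputs is the *type* of the source.

DEFINITION 1. A *mixture* $M$ consists of patterns $\pi_1,\dots,\pi_r$, positive weights summing to 1, and a source for each variable of each pattern. An example is generated by choosing $\pi_i$ according to the weights, running its sources independently, and substituting their outputs. We write $P_M$ for the resulting distribution and $L(M)$ for its support.

If all types are $\mathcal A^+$, then $L(M)$ is a union of non-erasing pattern languages. If all are $\mathcal A^*$, it is a union of erasing ones. The uniform distribution $(2|\mathcal A|)^{-|u|}$ on $\mathcal A^+$ used in [20] comes from a two-state source.

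The *shape* of $M$ is everything except the numerical values of its non-zero probabilities. The language $L(M)$ depends only on the shape.

For rational $\alpha\in(0,1)$, let $\mathfrak M(s,\alpha)$ consist of the mixtures whose sources have at most $s$ states, and whose weights and non-zero initial, transition and stopping probabilities are at least $\alpha$. Thus $r\le1/\alpha$. Let $\mathfrak M_k(s,\alpha)$ be the subclass with at most $k$ variables per pattern. Such a source stops within its next $s$ steps with probability at least $\alpha^s$. Hence its output $u$ satisfies

$$\Pr(|u|\ge js)\le(1-\alpha^s)^j. \tag{1}$$

DEFINITION 2 (following [20]). A class of mixtures is *stochastically finitely learnable with high confidence* if there is an algorithm with the following property. Given a rational $\delta\in(0,1)$ and independent examples from any $M$ in the class, it stops and outputs one mixture $M'$, and $L(M')=L(M)$ with probability at least $1-\delta$.

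We write $\|P-P'\|=\sup_w|P(w)-P'(w)|$. Time is measured on a unit-cost random access machine.

A *series* is a function $f:\mathcal A^*\to\mathbb C$, written $\sum_u f(u)u$. Series are multiplied by concatenation (cf. [3]). A *representation* is a monoid morphism $\mu:\mathcal A^*\to\mathbb C^{d\times d}$. Its *coefficients* are the series $u\mapsto\xi\mu(u)\eta$, for a row $\xi$ and a column $\eta$. Such series are called *rational*, and they include the output distributions of sources. The *constituents* of $\mu$ are the irreducible diagonal blocks of a block triangular form.

PROPOSITION 1 (Burnside, Frobenius–Schur; see [6]). *If $\mu_1,\dots,\mu_j$ are pairwise non-isomorphic irreducible representations, then the tuples $(\mu_1(u),\dots,\mu_j(u))$, $u\in\mathcal A^*$, span the product of the full matrix algebras.*

A *term* $t$ is a pattern $\pi$ with a rational series $f_x$ for each variable $x$ occurring in it. The *weight* of $\sigma$ is $\prod_x f_x(\sigma(x))$. The *value* $[t]$ assigns to each word the total weight of its parses. An *expression* is a finite linear combination $F=\sum_t c_t t$, with value $[F]=\sum_t c_t[t]$. In particular, $P_M-P_{M'}$ is the value of an expression.

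## 3. The Analysis of the Distributions

We first state the two structural results.

THEOREM 1. *It is decidable whether an expression whose numerical data are algebraic has value zero.*

THEOREM 2. *For all $\mathcal A,k,s,\alpha$ there is an $\varepsilon>0$ such that all $M,M'\in\mathfrak M_k(s,\alpha)$ with $L(M)\ne L(M')$ satisfy $\|P_M-P_{M'}\|\ge\varepsilon$.*

Theorem 2 cannot be proved by finding a likely word in the symmetric difference. Inclusion remains undecidable for a fixed large number of variables [4], so the length of the shortest such word has no computable bound.

Nor does the distribution determine the patterns. Let a source stop with probability $1/2$ and emit each of $0,1$ with probability $1/4$. Then $x$, $\frac12\lambda+\frac14\,0x+\frac14\,1x$ and $\frac12\lambda+\frac14\,x0+\frac14\,x1$ have the same distribution. We therefore need to control all identities between expressions.

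### 3.1. Long Patterns

To obtain bounds independent of length, we use an ultrapower. Fix a non-principal ultrafilter on $\mathbb N$. "Almost all $\nu$" refers to this ultrafilter.

A *long* word, integer or vector is a sequence of ordinary ones, indexed by $\nu$, up to equality for almost all $\nu$. Operations act on each index separately, and a property holds if it holds for almost all $\nu$. A *long pattern* is defined in the same way, with a fixed finite set of variables. A *long expression* has long patterns, but its terms are finite in number, and their scalars and series do not depend on $\nu$.

We repeatedly use the following finiteness property.

**(F)** If $h_1,\dots,h_j$ are positive long integers and $h$ is a long integer, then $\sum_i\ell_ih_i=h$ has only finitely many ordinary solutions $\ell\in\mathbb N^j$.

Indeed, the solutions form an antichain, so Dickson's lemma applies.

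A long expression $F$ has two values. Its *full value* $[F]$ is the sequence $([F_\nu])_\nu$, up to equality for almost all $\nu$. Its *short value* $\langle F\rangle$ is a function on long words, defined like the value but summing only over substitutions of *ordinary* words. These sums are finite by (F). From now on, parses of long words are ordinary substitutions.

We call $F$ *null* if $\langle F\rangle=0$. We write $F\equiv G$, and call $F$ and $G$ *equivalent*, if both values agree.

THEOREM 3. *Every null long expression has full value zero.*

The proof lowers the number of essential variables one at a time. We extend an identity to new letters, use those letters to cut a variable into two pieces, and then cancel both pieces.

Our basic operation is *splitting*. If $f_x$ is the value of an ordinary expression in fresh variables, we may substitute that expression for $x$ and expand linearly. The same summand is used at every occurrence of $x$. This preserves both values, since it only regroups finite sums.

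### 3.2. A Normal Form

A variable is *thin*, with letter $a$ and ratio $\beta$, if its series is $\sum_{j\ge0}\beta^ja^j$. An irreducible representation is *rich* if at least two letters have non-zero matrices and some letter has a non-nilpotent matrix. A variable is *rich* if its series is given as a coefficient of a rich representation. We identify isomorphic representations.

An expression is *normal* if every variable is thin or rich. Its *rank* is the largest number of rich variables in a term.

LEMMA 1. *For every long expression $F$ there is a normal long expression $F'$, over a possibly larger alphabet, such that $F$ is null iff $F'$ is null, and $[F]=0$ iff $[F']=0$.*

Proof. Suppose that $\mu$ is block triangular, with diagonal blocks $\mu_1,\mu_2$ and upper right block $B$. Then

$$B(u)=\sum_{u=u_1au_2,\ a\in\mathcal A}\mu_1(u_1)B(a)\mu_2(u_2). \tag{2}$$

By splitting, we can therefore replace every representation by its constituents.

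An irreducible representation with at most one non-zero letter has dimension one. It yields a thin variable or the empty word. The only remaining representations that are not rich have some non-zero letter, while all their letters are nilpotent. Call these *bad*.

If an irreducible representation has a non-zero letter, its non-empty words span a non-zero ideal, and hence the full matrix algebra. Some non-empty word thus has non-zero trace and is non-nilpotent. Choose a finite set $Z$ containing such a word for every bad representation in use.

We remove bad representations by pair compression, the basic operation of Jeż's method [10]. A word of $Z$ that serves a bad representation is not a power of a letter. It has a factor $ab$ with $a\ne b$. Let $h$ replace every factor $ab$ by a new letter $c$. This map is injective. If a word of $Z$ begins with $b$ and ends with $a$, first move its initial letter to the end. This preserves non-nilpotency, and $h(Z)$ has smaller total length than $Z$.

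Write each substituted word as $b^iu'a^j$, where $i,j\in\{0,1\}$ record whether it begins with $b$ and whether it ends with $a$. Split every variable according to $i$, $j$ and whether $u'$ is empty. Now no factor $ab$ crosses the boundary of a variable in a parse of non-zero weight. Therefore $h(\pi[\sigma])=h(\pi)[h\circ\sigma]$, and we can transport the expression along $h$.

To describe the transported series, put $\mu(c)=\mu(ab)$ and

$$C(a)=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad C(b)=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad C(e)=\begin{pmatrix}1&0\\1&0\end{pmatrix}\quad(e\ne a,b).$$

The matrix $C(u)$ vanishes if $u$ contains $ab$. For other non-empty $u$, it depends only on the first and last letter, and its first row sums to 1. After splitting off first and last letters, the transported series are thus coefficients of $\tilde\mu=\mu\otimes C$.

Let $\rho$ be a bad constituent of $\tilde\mu$. Let $z\in\mathcal A^+$ be any word with $\mu(z)$ non-nilpotent that does not both begin with $b$ and end with $a$. We claim that $\rho(h(z))$ is non-nilpotent.

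Let $u$ be the square of a non-empty word on which $\rho$ is non-nilpotent. That word is not a power of a letter. Hence $u=u_1u_2$ with both factors non-empty, $u_1$ not ending with $a$, and $u_2$ not beginning with $b$. Moreover, $\rho(u)\ne0$, so $u$ has no factor $ab$.

For each $n$, Proposition 1 gives an identity $I=\sum_i c_i\mu(v_iz^{n+2}v_i')$. Consequently,

$$\tilde\mu(u)=\sum_i c_i\,\tilde\mu\big(u_1h(v_iz^{n+2}v_i')u_2\big).$$

This relation passes to $\rho$. Every word on the right contains $h(z)^n$, so $\rho(h(z))^n\ne0$. This proves the claim.

In particular, $z$ cannot be a letter, so bad constituents arise only from bad $\mu$. The set $h(Z)$ serves all of them. Decompose into constituents again and repeat. The process ends because the total length of $Z$ decreases. ∎

Fix a letter, denoted $0$. A normal expression is *padded* if every occurrence of a variable lies in a factor of one of these forms:

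- $axb$, where $x$ is rich and $a,b$ are constants other than $0$;
- $ay_1\cdots y_ja$, where all $y_i$ are thin with letter $a$.

Every normal expression can be padded by splitting. For a rich variable, use the unique forms $0^i$, $0^ia0^j$ and $0^iaub0^j$ with $a,b\ne0$. After triangularizing $\mu(0)$, equation (2) expresses the powers of $0$ by constants and thin variables. Then split each thin variable $y$ into $\lambda$, $a$ and $aya$. Each rich variable either disappears or keeps its representation and multiplicity.

LEMMA 2. *Theorem 3 holds for normal expressions of rank zero.*

Proof. Pad the expression. The sequence of letters of the runs of $\pi[\sigma]$ is now independent of $\sigma$. Terms with different sequences have disjoint supports, so we may consider one sequence at a time.

Encode a word by the monomial $z^{\mathbf n}$, where $\mathbf n$ is its long vector of run lengths. For both values, a term is the expansion of

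$$z^\gamma\prod_y(1-\beta_yz^{\mathbf v_y})^{-1}.$$

Here $\gamma$ counts the constants in each run, and $\mathbf v_y\ne0$ counts the occurrences of $y$. Multiply the short value by all denominators. Nullity gives a linear identity among finitely many monomials, which therefore holds for almost all $\nu$. For these $\nu$, divide by the denominators in the ordinary power series ring. ∎

### 3.3. Adding a New Letter

Fix the letter $0$, a number $\kappa\ne0$, an integer $p\ge1$ and a positive long integer $m$. For a representation $\rho$, consider the rational matrix function

$$Z_\rho(z)=\sum_{j\ge1}\rho(0)^jz^j.$$

Let $\Pi_\rho$ be the coefficient of $\zeta^{-p}$ in the Laurent expansion of $Z_\rho(e^{-\zeta}/\kappa)$ at $\zeta=0$.

Let $\#$ be a new letter. We extend a term $t$ to a term $t^\#$. For rich variables of multiplicity $m$, put $\rho(\#)=\Pi_\rho$. All other variables give weight zero to words containing $\#$.

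LEMMA 3. *Let $F=\sum c_tt$ be padded. For each $t$ there is a padded expression $t^\partial$ such that the following hold.*

*(a) Every term of $t^\partial$ has the rich variables of $t^\#$, with the same multiplicities, and fewer thin variables than $t$. It has exactly $m$ constants $\#$, and its constants other than $0$ and $\#$ are those of $t$.*

*(b) Let the long word $w$ contain exactly $m$ letters $\#$, none adjacent to $0$ or $\#$. Suppose that $\langle F\rangle$ vanishes on every long word obtained from $w$ by replacing these letters by runs of $0$. Then*

$$\Big\langle\sum_t c_t(t^\#+t^\partial)\Big\rangle(w)=0.$$

Proof. Let $\Gamma$ be the group of long integer vectors of length $m$, and let $\mathbf 1=(1,\dots,1)$. For $\mathbf n\in\Gamma$ with positive entries, let $w(\mathbf n)$ result from replacing the $i$-th $\#$ by $0^{n_i}$. Call these $m$ runs *selected*. We construct a linear functional and apply it to the function $\mathbf n\mapsto\langle F\rangle(w(\mathbf n))$, extended by zero to $\Gamma$.

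*The functional.* Consider binomials $1-\beta z^{\mathbf v}$, where $\mathbf v\in\Gamma$ is non-negative and non-zero. The number $\beta$ ranges over the finitely many non-zero thin ratios and eigenvalues of matrices $\rho(0)$ in $F$.

Say that $g:\Gamma\to\mathbb C$ has *generating function* $P/\Delta$ if $\Delta$ is a product of such binomials and $\Delta\sum g(\mathbf n)z^{\mathbf n}=P$ has finite support. Since $\Gamma$ is torsion-free, $\mathbb C[\Gamma]$ is a domain. Thus the fraction is unique and linear in $g$. This is the usual construction for lattice cones (cf. [15]).

Write $\Gamma\otimes\mathbb Q=\mathbb Q\mathbf1\oplus\Gamma'$, and let $\deg$ be the coordinate along $\mathbf1$. There is a homomorphism $\chi:\Gamma\to\mathbb C^\times$ with

$$\chi(\mathbf1)=1/\kappa,\qquad \beta\chi(\mathbf v)\ne1\quad\text{for all the above }\beta\text{ and all }\mathbf v\notin\mathbb Q\mathbf1. \tag{3}$$

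To see this, note that $\Gamma'$ has at most the cardinality of the continuum. Choose an injective $\mathbb Q$-linear map $\psi:\Gamma'\to\mathbb C$ whose image meets the rational span of $2\pi i$, $\log\kappa$ and the $\log\beta$ only in zero. Set $\psi(\mathbf1)=-\log\kappa$ and $\chi=\exp\psi$.

The ring homomorphism $z^\gamma\mapsto\chi(\gamma)e^{-\zeta\deg\gamma}$ sends no permitted binomial to zero. It therefore maps generating functions to Laurent series in $\zeta$. Our functional takes the coefficient of $\zeta^{-p}$. By (3), a binomial contributes a pole only if $\mathbf v\in\mathbb Q\mathbf1$, and then at most a simple one.

*The parses.* Fix a term $t$ with pattern $\pi$. Because of the padding, every run of $0$ in $\pi[\sigma]$ is of one of two kinds. An *inner* run is a run within the image of a rich variable. An *outer* run is the image of a maximal factor of $\pi$ made of constants $0$ and thin variables with letter $0$.

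The *parameters* of $\sigma$ are the lengths of these thin variables and the lengths of the runs of $0$ in the rich variables. Call the remaining information its *outline*. The number of letters other than $0$ in $w(\mathbf n)$ is fixed. By (F), only finitely many outlines occur in parses of these words.

An outline determines which runs are selected. Call a parameter *free* if all its occurrences lie in selected runs. The other parameters have finitely many possible values, by (F) applied to the total length of the unselected runs of $0$. The free parameters are unconstrained.

For each parameter $q$, let $\mathbf v_q$ count its occurrences in the selected runs. A free inner parameter contributes the matrix factor $Z_\rho(z^{\mathbf v_q})$. A free thin parameter contributes $(1-\beta_qz^{\mathbf v_q})^{-1}$. Hence each outline has a generating function. Our functional annihilates it unless some free parameter has $\mathbf v_q\in\mathbb Q\mathbf1$. There are two disjoint ways in which this can happen.

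*Case 1: $q$ is an inner parameter of $x$.* Each occurrence of $q$ is a whole run, so $\mathbf v_q=\mathbf1$. Thus $x$ has multiplicity $m$, and the selected runs are exactly the copies of this one run. The functional replaces $Z_\rho(z^{\mathbf1})$ by $\Pi_\rho$.

Conversely, in any parse of $w$ by $t^\#$ of non-zero weight, exactly one variable contains $\#$. It has multiplicity $m$ and contains $\#$ once. Hence these outlines contribute exactly $\langle t^\#\rangle(w)$.

*Case 2: $q$ is the length of a thin variable.* The selected runs are then the outer runs containing that variable. This leaves finitely many possible sets $J$ of $m$ outer runs, which depend only on $t$.

Fix $J$, and let $\pi_J$ result from replacing each of these outer runs of $\pi$ by $\#$. Suppose that $f\ge1$ thin variables disappear. These are the free ones. A parse selecting $J$ consists of arbitrary values for them and a parse $\sigma'$ of $w$ by $\pi_J$. In the Laurent series, the weight of $\sigma'$ is multiplied by

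$$A(\zeta)\prod_y\big(\chi(\mathbf v_y)e^{-\zeta\deg\mathbf v_y}\big)^{|\sigma'(y)|}.$$

Here $y$ ranges over the remaining thin variables with letter $0$. The factor $A$ depends only on $t$ and $J$, and it has a pole of order at most $f$.

Taking the coefficient of $\zeta^{-p}$ changes each ratio $\beta_y$ to $\beta_y\chi(\mathbf v_y)$. It also multiplies the weight by a polynomial of degree less than $f$ in the lengths $|\sigma'(y)|$. Expand this polynomial in the basis

$$\prod_y\binom{|\sigma'(y)|+j_y}{j_y},\qquad\sum_yj_y<f.$$

Such a factor is realized by replacing each $y$ by $j_y+1$ adjacent thin variables of the same ratio. We have removed $f$ thin variables and added fewer than $f$.

Let $t^\partial$ be the sum of the resulting expressions over $J$. It satisfies (a), and linearity of the functional gives (b). ∎

### 3.4. Cutting a Variable

Let $F=\sum c_tt$ be normal of rank at most $k$, where $k\ge1$. Fix a rich representation $\mu$ of dimension $d$ and a positive long integer $m$. A *$(\mu,m)$-variable* is a rich variable with representation $\mu$ and multiplicity $m$. Put

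$$F_{\mu,m}=\sum_{t\text{ of rank }k}c_t\cdot(\text{number of }(\mu,m)\text{-variables of }t)\cdot t,\qquad X=\sum_{u\in\mathcal A^*}\mu(u)u.$$

Let $\diamond$ be a new letter. An expression is *marked* if each pattern has exactly $m$ constants $\diamond$ and all its series vanish on words containing $\diamond$.

Let $K$ be a $d\times d$ matrix of marked expressions, and let $Y$ be a $d\times d$ matrix of rational series over $\mathcal A\cup\{\diamond\}$. We define $K[Y]$ by turning $\diamond$ in $K_{ij}$ into a new variable with series $Y_{ij}$ and summing over $i,j$. Each value of $K[Y]$ is obtained linearly from the corresponding values of the $K_{ij}$, by replacing $\diamond$ in words. Thus the operation preserves nullity and vanishing of the full value.

If the entries of $Y$ have finite support, the new variable can be split into constants, and the rank does not increase. We write $e_{ij}$ for the matrix units.

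LEMMA 4. *There are matrices $N,U,V,S$ of normal marked expressions of rank less than $k$ such that:*

*(a) $N[X]-F_{\mu,m}$ is equivalent to a normal expression of rank less than $k$.*

*(b) If $F$ is null, then for every $Y$ so is*

$$N[XYX]+U[XY]+V[YX]+S[Y]. \tag{4}$$

Proof. *Choice of parameters.* Choose distinct letters $0,1$ with $\mu(0)$ non-nilpotent and $\mu(1)\ne0$. By Proposition 1, for every $j$ there are words $u,v$ with $\mu(1u0^jv1)\ne0$. Hence, for some letters $a,b\ne0$, we have $\mu(a0^jb)\ne0$ for infinitely many $j$.

The rational function $\mu(a)Z_\mu(z)\mu(b)$ is therefore not a polynomial. Let $1/\kappa$ be one of its poles, and let $p$ be its order. Then

$$\mu(a)\Pi_\mu\mu(b)\ne0. \tag{5}$$

Pad $F$ with respect to $0$. Up to equivalence, this changes $F_{\mu,m}$ only by terms of smaller rank. Let $B$ bound the number of thin variables in a term, and put $Q=B+2k+1$.

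*Markers.* Apply Lemma 3 successively with new letters $\#_1,\dots,\#_Q$. The resulting expression $F^*$ consists of the terms of $F$, with their representations extended, and of further terms having new letters as constants. Each new constant letter costs a thin variable. Hence no pattern has more than $B$ different new letters.

Call a long word *admissible* if each new letter occurs exactly $m$ times, always between two letters of $\mathcal A\setminus\{0\}$. If $F$ is null, induction on the number of new letters shows that $\langle F^*\rangle$ vanishes on admissible words.

Interpret $\#_q$ as $\Pi_\rho$ in each rich representation $\rho$. By (5) and Proposition 1, there is a finite linear combination $E_q^{ij}$ of words $ua\#_qbv$, with $u,v\in\mathcal A^*$, whose matrix is $e_{ij}$ under $\mu$ and zero under every other rich representation of $F$. Expand

$$E_1^{i1}E_2^{11}\cdots E_{Q-1}^{11}E_Q^{1j}=\sum c_WW,$$

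keeping track of the factorizations $W=W_1\cdots W_Q$. For a long word $w$ over $\mathcal A\cup\{\diamond\}$ with $m$ letters $\diamond$, put

$$g_{ij}(w)=\sum c_W\langle F^*\rangle\big(w[\diamond\to W]\big).$$

The words on the right are admissible, so $g_{ij}=0$ if $F$ is null. We show that $g_{ij}$ is the short value of (4) for $Y=e_{ij}\diamond$. After splitting, these are marked expressions. Assertion (b) then follows by substituting $Y_{ij}$ for $\diamond$ and summing.

*Holders.* Fix a term of $F^*$ and a parse of $w[\diamond\to W]$ of non-zero weight. Each $\#_q$ that is not a constant of the pattern occurs once in the image of exactly one variable, its *holder*. The holder is rich and has multiplicity $m$. Its $l$-th occurrence supplies the $\#_q$ in the $l$-th copy of $W$. Thus all its occurrences have the same position relative to their copies of $W$, and the indices it holds form an interval.

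Group the parses by their assignment of holders. Since $Q-B>2k$, some variable holds at least three consecutive new letters. Choose one such variable $x$ for each assignment.

The image of $x$ contains a whole factor $W_q$. Exchanging $W_q$ for another word occurring in the same $E_q$ gives a bijection between the corresponding parses. Summing over $W_q$ inserts the matrix of $E_q$ into the weight of $x$. So the group contributes zero unless $x$ is a $(\mu,m)$-variable.

*Converting parses to terms.* For each holder, fix the interval of its copy of $W$ that it covers. There are finitely many choices. Split this part off as constants.

If the interval includes the first letter of $W$, the holder leaves a *left remainder*, a variable over $\mathcal A^*$ standing immediately before each copy. If it includes the last letter, the holder leaves a *right remainder*. Nothing else remains of a holder. Only a holder of all new letters can leave both remainders. All new letters are now constants, and all variables range over $\mathcal A^*$.

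Let $\ell$ exceed the lengths of all the words $W$. Split each variable further, so that it is either replaced by a word or has $\ell$ explicit letters at each end. Make one exception: do not split the end at which a remainder adjoins its copy of $W$.

Now no variable can lie within or overlap a copy of $W$. Such a copy could neither extend beyond the $\ell$ explicit letters nor cross the boundary of another copy. It would therefore contain no new letter.

Consequently, the contributing patterns are exactly those that contain the $m$ copies of $W$ as constant factors in the prescribed positions. Replacing these factors by $\diamond$ yields marked terms whose short values count precisely the parses considered. Each rich variable other than $x$ leaves at most one rich variable, with the same representation. Thin variables leave only thin variables.

*The four contributions.* We distinguish which ends of $W$ are covered by $x$. Write its series as $\xi\mu(\cdot)\eta$.

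Suppose that $x$ covers both ends. It then holds all new letters, so the term extends a term $t$ of $F$. No further splitting is needed. Summing over $W$ replaces $x$ by $\xi Xe_{ij}\diamond X\eta$. Every $(\mu,m)$-variable of $F$ arises once in this way. The total is $N[Xe_{ij}\diamond X]$, where

$$N_{gh}=\sum_t c_t\sum_{x\text{ a }(\mu,m)\text{-variable of }t}(\xi_x)_g(\eta_x)_h\;t[x\to\diamond].$$

These expressions have rank less than $k$. Since $\sum_{g,h}\xi_gX_{gh}\eta_h$ is the series of $x$, assertion (a) holds.

Suppose that $x$ covers only the left end. It holds at least three letters, so its image is $uW_1W'$, where $u$ is the remainder and $W'$ is a proper prefix of $W_2\cdots W_Q$. The other data of the parse are independent of $W_1$. Summing over $W_1$ gives the weight

$$(\xi\mu(u))_i\,(\mu(W')\eta)_1.$$

This is the only dependence on $i$. After a prefix $v$ has been split off, the remainder has series $\sum_h(\xi\mu(v))_hX_{hi}$. The terms in which it survives therefore add up to $U[Xe_{ij}\diamond]$, where $U_{hj}$ is independent of $i$ and has rank less than $k$.

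If $x$ covers only the right end, we obtain $V[e_{ij}\diamond X]$ symmetrically.

In every other term, $x$ has left no variable: either it covers neither end, or its remainder was replaced by a word. Collect these terms in $S_{ij}$, which has rank less than $k$. ∎

### 3.5. Cancelling the Pieces

*Proof of Theorem 3.* By Lemma 1, assume that $F$ is normal. We use induction on its rank $k$, for all alphabets simultaneously. Lemma 2 settles $k=0$.

Let $k\ge1$, and fix a pair $(\mu,m)$ occurring in $F$. The matrix

$$D=I-\sum_{a\in\mathcal A}\mu(a)a$$

has entries of finite support and satisfies $DX=XD=I$. For $Y=De_{ij}\diamond D$, expression (4) becomes

$$H_{ij}=N[e_{ij}\diamond]+U[e_{ij}\diamond D]+V[De_{ij}\diamond]+S[De_{ij}\diamond D].$$

After splitting, $H_{ij}$ is normal and marked, and has rank less than $k$. Moreover,

$$H[X]\equiv N[X]+U[I]+V[I]+S[D].$$

By Lemma 4(a), $H[X]$ equals $F_{\mu,m}$ up to an expression of smaller rank.

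As in Euler's identity for homogeneous polynomials, the sum of the $F_{\mu,m}$ is $k$ times the part of $F$ of rank $k$. Hence there is a normal $F_1$ of rank less than $k$ with

$$kF\equiv F_1+\sum_{(\mu,m)}H^{\mu,m}[X^\mu]. \tag{6}$$

Neither the construction nor this identity uses nullity.

Now let $F$ be null. By Lemma 4(b), all entries of the $H^{\mu,m}$ are null. By induction they are equivalent to zero. Equation (6) gives $kF\equiv F_1$. Thus $F_1$ is null, and a second use of the induction hypothesis gives $F\equiv0$. ∎

*Proof of Theorem 1.* Regard an ordinary expression as a constant sequence. It is null exactly when its value is zero.

All the constructions above are effective over the algebraic numbers. They use finite splittings, the decomposition and comparison of representations, linear algebra, Laurent coefficients of rational functions, and searches for words known to exist.

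In Lemma 3 we now have $\Gamma=\mathbb Z^m$, and $\deg$ can be the first coordinate. Only vectors $\mathbf v$ with entries bounded by the pattern lengths occur. Subject to $\chi(\mathbf1)=1/\kappa$, condition (3) then excludes finitely many proper algebraic subsets of the possible characters. An algebraic $\chi$ can be found by search.

For positive rank, (6) and Lemma 4(b) show that $F$ has value zero iff $F_1$ and all entries of the $H^{\mu,m}$ do. These have smaller rank, so we recurse. For rank zero, we test the polynomial identities from Lemma 2. ∎

*Proof of Theorem 2.* Suppose that $L(M_\nu)\ne L(M_\nu')$ for all $\nu$, while $\|P_{M_\nu}-P_{M'_\nu}\|\to0$.

There are finitely many possibilities for the numbers of patterns, variables and states, and for the locations of the non-zero probabilities. We may thus assume that these do not depend on $\nu$. Take the limits of the probabilities along the ultrafilter. Non-zero probabilities remain at least $\alpha$. The limits, together with the sequences of patterns, define long expressions $F$ and $F'$.

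For every long word $w=(w_\nu)$, we have $\langle F\rangle(w)=\lim_\nu P_{M_\nu}(w_\nu)$. Indeed, the contributions of the finitely many substitutions with words shorter than $js$ converge term by term. By (1), all other contributions total at most $k(1-\alpha^s)^j$ on either side.

The same holds for $F'$, so $F-F'$ is null. Theorem 3 gives $[F_\nu]=[F'_\nu]$ for almost all $\nu$. These are the distributions of mixtures having the shapes of $M_\nu$ and $M'_\nu$. Hence $L(M_\nu)=L(M'_\nu)$, a contradiction. ∎

## 4. Stochastic Finite Learning of Unions

Call $\varepsilon>0$ a *gap* for a class if members with different languages have distributions at distance at least $\varepsilon$. We first describe a learner that is given a rational gap. Its class is $\mathfrak M_k(s,\alpha)$, possibly with a bound on the pattern lengths.

Choose $\ell_0\ge2s^2$ such that $k(1-\alpha^s)^{\lfloor\ell_0/s\rfloor}\le\varepsilon/16$. A substitution is *short* if each of its words belongs to the appropriate type and has length at most $\ell_0$. Every pair $(i,\sigma)$ of a pattern index and a short substitution has probability at least

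$$\theta=\alpha^{1+k(\ell_0+2)}.$$

Put $\tau=\min\{\theta/2,\varepsilon/4\}$.

A *frame* consists of the weights, variables and sources of a mixture, without its patterns. The probabilities of the short pairs are polynomials on finitely many rational polytopes. We can therefore compute a finite set $\mathcal N$ of rational frames obeying the bounds $k,s,\alpha$, with the following property. Every frame obeying these bounds has a counterpart in $\mathcal N$, with non-zero probabilities in the same locations, such that the probabilities of the short pairs differ by at most $\varepsilon/16$ in total.

***Algorithm* 1**

Input: $k,s,\alpha,\varepsilon,\delta$ and random examples.
Output: A mixture.
Method:

1. Read $\lceil8\tau^{-2}\ln(2/\delta)\rceil$ examples and compute their empirical distribution $\hat P$. Call $w$ *frequent* if $\hat P(w)\ge\theta/2$.
2. Try every frame in $\mathcal N$ and every assignment of frequent words $w_{i,\sigma}$ to its short pairs. Let $T(w)$ be the total probability of the pairs assigned to $w$. Discard the assignment if $\|T-\hat P\|>\varepsilon/2$.
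3. For each remaining assignment, look for patterns with $\pi_i[\sigma]=w_{i,\sigma}$ for all short pairs. They must obey the length bound, if there is one.
4. Output the first mixture found, omitting unused variables. If none is found, output a fixed mixture.

LEMMA 5. *If $\varepsilon$ is a gap and the target $M$ belongs to the class, then Algorithm 1 is correct with probability at least $1-\delta$. This remains true if an adversary replaces a fraction of at most $\tau/2$ of the examples.*

Proof. Order the words in a sequence. By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant, the empirical distribution function of $j$ examples has uniform error above $\tau/4$ with probability at most $2e^{-j\tau^2/8}$. Hence, with probability at least $1-\delta$, we have $\|\hat P-P_M\|\le\tau/2$ before the replacements and $\|\hat P-P_M\|\le\tau$ afterwards.

In this event, all images of the target's short pairs are frequent. For the approximating frame and the true assignment,

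$$\|T-\hat P\|\le\varepsilon/16+\varepsilon/16+\varepsilon/4<\varepsilon/2.$$

The true patterns solve Step 3, so some mixture is found. Any mixture $M'$ that is found satisfies

$$\|P_{M'}-P_M\|\le\varepsilon/16+\varepsilon/2+\varepsilon/4<\varepsilon.$$

Thus $L(M')=L(M)$. ∎

THEOREM 4. *The class $\mathfrak M(s,\alpha)$ is stochastically finitely learnable with high confidence, by one algorithm that receives $s$, $\alpha$ and $\delta$ as input.*

Proof. Let $n$ be the length of a longest target pattern. Each of its positions has a non-empty image with probability at least $\alpha^2$. The number of such positions is at most $n$, so it is at least $\alpha^2n/2$ with probability at least $\alpha^2/2$. An example therefore has length at least $\alpha^2n/2$ with probability at least $\alpha^3/2$.

Read $\lceil2\alpha^{-3}\ln(2/\delta)\rceil$ examples, and let $\ell$ be their maximum length. With probability at least $1-\delta/2$, the number $\hat n=1+\lceil2\ell/\alpha^2\rceil$ is at least $n$.

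Next we compute a gap for the mixtures with patterns of length at most $\hat n$. They have finitely many shapes, up to renaming. For a pair of shapes, the probabilities range over a compact rational polytope. Each $P_M(w)-P_{M'}(w)$ is a computable integer polynomial on this polytope. Run two searches in parallel.

(i) Enumerate the algebraic points of the polytope, and test $P_M=P_{M'}$ by Theorem 1.

(ii) For $j=1,2,\dots$, test whether $\max_{|w|\le j}|P_M(w)-P_{M'}(w)|\ge1/j$ holds throughout the polytope. This is decidable by Tarski's theorem on real closed fields.

One search succeeds. By Hilbert's basis theorem, finitely many of the polynomials define the set where $P_M=P_{M'}$. If this set is non-empty, it is semialgebraic over $\mathbb Q$ and so contains an algebraic point. If it is empty, compactness makes (ii) succeed.

When (i) succeeds, the two shapes have the same language. Therefore the least number $1/j$ returned by the searches (ii) is a gap; if none is returned, take 1. Run Algorithm 1 on fresh examples with this gap, $k=\hat n$, length bound $\hat n$ and confidence parameter $\delta/2$. Step 3 is done by exhaustive search. ∎

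The frames may be restricted to prescribed types and a prescribed number of patterns. For example, if the target is known to be one erasing pattern, then the hypothesis can be required to be one erasing pattern. The same remark applies to the next theorem.

THEOREM 5. *Fix $\mathcal A,k,s,\alpha$, and let $n\ge1$ bound the target's pattern lengths. The learner need not know $n$.*

*(1) The class $\mathfrak M_k(s,\alpha)$ is stochastically finitely learnable from $O(\log(2/\delta))$ examples, in expected total time $O(n\log(2/\delta)+n^{k+1})$.*

*(2) For the subclass in which every type contains two different words of equal length, expected total time $O(n\log(2/\delta))$ suffices. For $|\mathcal A|\ge2$, this includes the types $\mathcal A^*$ and $\mathcal A^+$.*

*(3) Both learners remain correct with probability at least $1-\delta$ when a sufficiently small fraction of the examples, independent of $n$ and $\delta$, is replaced arbitrarily.*

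Proof. Use Algorithm 1 with a fixed rational gap from Theorem 2. Lemma 5 gives correctness and (3).

Frequencies are counted in a trie, in time linear in the input size. There are at most $2/\theta$ frequent words. The numbers of frames, short pairs and assignments are therefore bounded by constants. It remains to implement Step 3. Fix $i$, write $w_\sigma=w_{i,\sigma}$, and let $\ell$ be the maximum length of a frequent word.

Suppose that a prefix of a pattern has $j_0$ constants and $j_x$ occurrences of each variable $x$. Its image ends at position $j_0+\sum_xj_x|\sigma(x)|$ of $w_\sigma$. Every type has a non-empty word of length at most $s$, so all these counts are at most $\ell$.

Form a graph on the count vectors. A symbol labels an edge if, for every short $\sigma$, its image occurs at the current position of $w_\sigma$. The desired patterns label the paths from the origin to a vector at which all the words end. We can find such a path in time $O((\ell+1)^{k+1})$.

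For (2), restrict the frames to the subclass. Each type contains different words $u_x,u_x'$ of the same length less than $2s^2$. To see this, run two copies of the source with a flag recording whether their outputs have differed.

Let $\sigma_0$ assign $u_x$ to every $x$, and let $\sigma_x$ change only $u_x$ to $u'_x$. As in [14], compare words position by position. The mismatches between $w_{\sigma_0}$ and $w_{\sigma_x}$ must be translates of the mismatches between $u_x$ and $u_x'$. There is one translate for each occurrence of $x$, and they lie in disjoint intervals. A scan from the left therefore locates all occurrences of $x$. Positions belonging to no variable are constants. This yields the only possible pattern, which we verify in time $O(\ell+1)$.

Finally, $\ell$ is at most $2/\theta$ times the mean length of the sample. If $\Lambda$ is the length of one example, (1) gives $E[\Lambda^j]=O(n^j)$ for every fixed $j$. Jensen's inequality now gives both time bounds. ∎

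If $n$ is the largest pattern length, then $E[\Lambda]\ge\alpha^3n$. The bound in (2) is thus linear in the expected example length, as is the bound of Corollary 3 in [20].

Neither piece of prior knowledge can be omitted from Theorem 4. Without $\alpha$, a pattern of arbitrarily small weight can be added. Without $s$, a geometric source of type $0^*$ is approximated arbitrarily well by sources of types $\{0^j:j\le N\}$, even with $\alpha=1/2$. In both cases, a learner that stops on the limiting distribution behaves almost identically on distributions with different languages.

It is also insufficient to know merely that every word of the target has a reasonable probability.

PROPOSITION 2. *Let $|\mathcal A|\ge2$. No algorithm learns the unions of at most two non-erasing pattern languages stochastically finitely, with high confidence, under all distributions on the target that give each of its words $w$ probability at least $(2|\mathcal A|)^{-|w|-1}$.*

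Proof. Suppose that such a learner exists, and take $\delta=0.1$. Given non-erasing pattern languages $L,L'$, put $L_1=L$ and $L_2=L\cup L'$. Let $P_i$ give each word of $L_i$ the stated probability, and add the remaining mass to a fixed word of $L$.

By simulation, find $j$ such that the learner stops within $j$ examples from $P_1$ with probability above $0.9$. Choose $N$ with $j2^{-N}<0.1$.

If $L_1$ and $L_2$ agree up to length $N$, the total variation distance between $P_1$ and $P_2$ is at most $2^{-N}$. The learner then outputs a description of $L_1$ with probability above $0.7$ on $P_2$, which forces $L_1=L_2$. We could thus decide whether $L'\subseteq L$. This problem is undecidable for every fixed alphabet with at least two letters [7]. ∎

## 5. Conclusions

Stochastic finite learning of patterns does not require a limit learner, shortest examples, or a test for language equivalence. For finite-state substitutions, identities between distributions can take the place of all three. These identities are decidable, and sufficiently close distributions have equal supports, with a threshold independent of the pattern lengths.

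The main remaining question is quantitative. Our proof of Theorem 2 gives no explicit dependence of $\varepsilon$ on $k$, $s$ and $\alpha$. A bound of the form $\varepsilon\ge2^{-\mathrm{poly}(k)}$, for fixed $s$ and $\alpha$, would bring the sample size for unions of erasing patterns close to that obtained by Rossmanith and Zeugmann for one non-erasing pattern.
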